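# On the Best Convergence Rate of the Cross-Entropy Method over One-to-One Representations of the Travelling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Margolin's graph-based cross-entropy algorithms converge to a unique optimal solution under logarithmically slow schedules. We determine how far this can be improved by changing both the schedule and the representation of solutions. We consider the asymmetric travelling salesman problem with $n$ cities and no two tours of equal length. The schedule is deterministic, and the construction graph is independent of the distances and encodes each tour by exactly one path. For large $n$ and $n^2\le M\le 2^n$, the best exponent $\beta$ for which a graph with at most $M$ arcs guarantees error probability $O(t^{-\beta})$ at iteration $t$ is $\Theta((\log M)/n)$. For the two usual representations, with the first city fixed, it is exactly $1/(n-2)$.

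**Keywords:** combinatorial optimization, construction graph, convergence rate, cross-entropy, lower bound.

## 1 Introduction

The *cross-entropy (CE)* method of Rubinstein [16] samples solutions from a parametric distribution and repeatedly moves the parameters towards the best solutions seen. Adapting an argument of Gutjahr [9], Margolin [14] proved that two versions of the method, which store the best solution, converge with probability one when the optimum is unique. His theorems hold on any construction graph, but they keep all probabilities at iteration $t$ above a multiple of $1/\log t$. He describes two representations of the travelling salesman problem (TSP), stresses that the representation matters for convergence, and leaves the convergence rate open.

Faster schedules are known when the representation is fixed. Costa, Jones and Kroese [6] gave a sufficient series condition and a weaker necessary one for the memoryless method on binary vectors to find the optimum. Wu and Kolonko [17] studied a generalization with constraints. For Gutjahr's ant algorithm, Manthey, van Rhijn, Safari and Vredeveld [13] showed that the evaporation rate $a/t$ suffices if $a<1/(2\ell)$, where $\ell$ bounds the length of an optimal path. Running times on special TSP instances are studied in [18]. These results do not say whether a better representation would permit much faster convergence.

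Here we answer this question for the TSP. We consider instances without ties, deterministic schedules, and representations that are one-to-one and independent of the distances. We prove that every such representation with $M$ arcs has an instance on which no schedule gives both convergence and error probability $O(t^{-\beta})$, unless $\beta=O((\log M)/n)$. For large $n$ and $n^2\le M\le2^n$ we construct representations that attain this order. Thus a graph of polynomial size can improve the usual exponent $1/(n-2)$ by a factor of order $\log n$, and by no more. An exponent independent of $n$ requires exponentially many arcs.

The lower bound combines a polynomial argument, used by Alon [1] for families of boxes, with a construction of $2^{\Omega(n)}$ pairwise adjacent vertices of the travelling salesman polytope. The largest such family previously known to us, due to Bondarenko [3] (see [4]), has size $2^{\Omega(\sqrt n)}$. The matching representation adapts a construction of Kane, Lovett and Rao [12] for the Birkhoff polytope.

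Section 2 describes the algorithms and the representations. Section 3 gives an exact convergence criterion, then the lower bound, and then the matching construction.

## 2 The Graph-Based Cross-Entropy Method

We use the setting of [9] and [14]. Logarithms are to base 2 unless a base is shown.

**Definition 2.1** *A representation consists of a finite directed graph with a start node (the construction graph), a set $\bar W$ of at least two paths, and a map $\Phi$ from $\bar W$ onto the feasible solutions. Every path of $\bar W$ begins at the start node and repeats no node, and none is an initial part of another. The representation is one-to-one if $\Phi$ is a bijection. In that case we identify solutions with their paths.*

An arc is *feasible* after a partial path if appending it gives an initial part of a member of $\bar W$. Given a matrix $P$ of positive arc weights $p_e$, a path is generated from the start node by repeatedly choosing a feasible arc according to

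$$Prob\{e\text{ is chosen}\}=\frac{p_e}{\sum_{e'\text{ feasible}}p_{e'}}\ . \tag{2.1}$$

The *row* of a node $r$ consists of the arcs leaving $r$ and one artificial arc, which is never feasible. For a path $x$, put $X_e(x)=1$ if $e$ is an arc of $x$, or if $e$ is the artificial arc of a node from which no arc of $x$ leaves. Otherwise put $X_e(x)=0$. Each row of $X(x)$ contains exactly one 1.

We minimize a function $L$ on $\bar W$, and we assume throughout that it is *tie-free*, that is, injective. Margolin's two algorithms then take the following form, with a fixed sample size $N\ge2$.

**Algorithm 2.1 GBCE/CM and GBCE/CMLB:**

***Step 1***

*Let every row of $P_0$ be a uniform distribution. Generate a path $\hat x_{-1}$ from $P_0$ and set $t=0$.*

***Step 2***

*Generate $N-1$ independent paths from $P_t$. Store as $\hat x_t$ the best among these paths and $\hat x_{t-1}$. In GBCE/CM put*

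$$p_{t+1,e}=(1-\alpha_t)p_{t,e}+\alpha_tX_e(\hat x_t), \tag{2.2}$$

*where $0\le\alpha_t<1$. In GBCE/CMLB put*

$$p_{t+1,e}=\frac1Z\max\{(1-\alpha)p_{t,e}+\alpha X_e(\hat x_t),\ p^{min}_{t+1}\}, \tag{2.3}$$

*where $0<\alpha<1$, $0<p^{min}_{t+1}\le1$, and $Z$ makes the row of $e$ sum to one.*

***Step 3***

*Increase $t$ by one and return to Step 2.*

The sequences $\alpha_t$ and $p_t^{min}$ are deterministic and need not be monotone. We describe both by the *schedule* $\theta_t$, where $\theta_0=1$ and

$$\theta_t=\prod_{i<t}(1-\alpha_i)\quad\text{in GBCE/CM},\qquad \theta_t=p^{min}_t\quad\text{in GBCE/CMLB}. \tag{2.4}$$

The conditions of [14] imply $\theta_t\ge const/\log t$ for large $t$.

Let $x^*$ be the optimal path. We say that the algorithm *converges* if, with probability one, $\hat x_t=x^*$ for all large $t$ and $P_t\to X(x^*)$. The *error* $\varepsilon_t$ is the probability, given $P_t$, that a path generated from $P_t$ differs from $x^*$.

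For the TSP, the cities are $0,\dots,n-1$, where $n\ge3$. A tour is a directed cycle through all the cities. We call its steps *transitions*, to distinguish them from arcs of the construction graph. An instance is a matrix of distances, not necessarily symmetric, and $L$ is the tour length. A representation of the TSP may depend on $n$, but not on the distances.

The two representations in [14] are the following.

1. In the *transition representation*, the construction graph is the complete directed graph on the cities. The set $\bar W$ consists of all Hamiltonian paths from city 0.
2. In the *placement representation*, the cities $1,\dots,n-1$ in turn choose unoccupied places in the tour. City $r$ chooses place $s$ by traversing $r\to(r,s)\to r+1$. We fix city 0 at place 0, which makes the representation one-to-one.

## 3 Convergence Rate of the Cross-Entropy Method

We first reduce convergence to a combinatorial quantity. It plays the role of the depth in Hajek's theorem on simulated annealing [10].

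**Definition 3.1** *For $y\in\bar W$, let $R(y)$ be the set of arcs that are feasible but not chosen at some step of the generation of $y$. Let $d(x,y)$ be the number of arcs of $x$ that belong to $R(y)$. The depth of $L$ is*

$$D=\max_{x\ne x^*}\ \min_{y:\,L(y)<L(x)}d(x,y). \tag{3.1}$$

We have $d(y,y)=0$, because $y$ repeats no node. If $x\ne y$, the step at which the two paths first separate shows that $d(x,y)\ge1$. In particular, $D\ge1$.

**Lemma 3.1** *Let $L$ be tie-free, with depth $D$. For both algorithms the following hold.*

*(a) There is a constant $c>0$ such that $\varepsilon_t\ge c\,\theta_t$ for all $t$, in every run.*

*(b) The algorithm converges if and only if*

$$\theta_t\to0\qquad\text{and}\qquad\sum_t\theta_t^D=\infty. \tag{3.2}$$

*If the sum is finite, then with positive probability $x^*$ is never generated.*

*(c) If $\theta_t=(t+1)^{-\beta}$ with $0<\beta\le1/D$, then $\varepsilon_t=O(t^{-\beta})$ with probability one.*

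**Proof**

Let $\Delta$ be the largest length of a row. In (2.3) we have $1\le Z\le1+\Delta$. Hence, in both algorithms,

$$p_{t,e}\ge\theta_t/(1+\Delta)\quad\text{for all }e,t. \tag{3.3}$$

The denominator in (2.1) is at most one. Applying (3.3) at the first step with more than one feasible arc proves (a).

Put $\bar\theta_t=\theta_t$ in GBCE/CM, and $\bar\theta_t=\max_{0\le i\le t}(1-\alpha)^{t-i}\theta_i$ in GBCE/CMLB. If $\theta_t\to0$, then $\bar\theta_t\to0$. If $\sum\theta_t^D<\infty$, then $\sum\bar\theta_t^D<\infty$, as one sees by bounding the maximum of the $D$-th powers by their sum. If $\theta_t=(t+1)^{-\beta}$, then $\bar\theta_t=O(\theta_t)$, because $(t+1)/(i+1)\le t-i+1$.

Fix a time $s$, a matrix $P_s$ and a path $x$. Let $P_t^x$, $t\ge s$, be the deterministic sequence obtained from $P_s$ by using $x$ in every update. It has three properties, with positive constants that may depend on $s$ and $P_s$ but not on $t$.

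1. Entries with $X_e(x)=1$ are at least $c_1$. They do not decrease under (2.2), and they are at least $\alpha/(1+\Delta)$ after (2.3).
2. Entries with $X_e(x)=0$ are at most $\bar\theta_t/\bar\theta_s$. This follows by induction, using $Z\ge1$ and $\bar\theta_s\le1$ in the case of (2.3).
3. Two entries with $X_e(x)=0$ in the same row have ratio at most $C_1$. Neither update increases the ratio of the larger entry to the smaller.

Consider the generation of a path $y$ from $P_t^x$. A step along an arc of $x$ has probability at least $c_1$. A step at which no feasible arc belongs to $x$ has probability at least $1/(C_1\Delta)$. At each of the remaining $d(x,y)$ steps, a feasible arc of $x$ is declined. Such a step has probability between $\theta_t/(1+\Delta)$ and $\bar\theta_t/(c_1\bar\theta_s)$. Therefore

$$c_2\,\theta_t^{\,d(x,y)}\le Prob\{y\text{ is generated from }P_t^x\}\le C_2\,\bar\theta_t^{\,d(x,y)}. \tag{3.4}$$

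Assume (3.2). Condition on the run up to the end of iteration $s$, and suppose that $\hat x_s=x\ne x^*$. Some better path $y$ has $d(x,y)\le D$, and the matrices equal $P_t^x$ until $x$ is replaced. So the probability that $x$ is never replaced is at most $\prod_{t>s}(1-c_2\theta_t^D)=0$. There are countably many pairs $(s,x)$, and the stored path changes only finitely often. Hence it eventually equals $x^*$ with probability one. Property 2 and the row sums now give $P_t\to X(x^*)$, and (3.4) gives $\varepsilon_t=O(\bar\theta_t)$. This proves the sufficiency in (b), and also (c).

Conversely, convergence requires $\theta_t\to0$, by (3.3). Suppose that $\sum\theta_t^D<\infty$, and let $x$ attain the maximum in (3.1). With positive probability $\hat x_{-1}=x$. Take $s=0$, and let $\eta_t$ be the probability that $P_t^x$ generates a path better than $x$. We have $\eta_t<1$, since $x$ itself can be generated, and $\sum\eta_t<\infty$ by (3.4). Thus, with conditional probability $\prod_t(1-\eta_t)^{N-1}>0$, no better path ever appears.

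□

Define the *exponent* of a one-to-one representation of the TSP as the supremum of all $\beta$ for which some schedule gives convergence, with $\varepsilon_t=O(t^{-\beta})$ almost surely, on every tie-free instance. By (a), this error bound forces $\theta_t=O(t^{-\beta})$, and (b) then forces $\beta D\le1$. Together with (c), this shows that for both algorithms

$$\text{exponent}=\frac1{\text{largest depth of a tie-free instance}}\ . \tag{3.5}$$

To find deep instances, call two distinct tours an *isolated pair* if no third tour can be formed from their transitions. The next observation is familiar from the theory of exact neighborhoods (see [15], Chapter 19).

**Lemma 3.2** *If $x,y$ is an isolated pair, then there is a tie-free instance, satisfying the triangle inequality, in which $y$ is the best tour and $x$ is the second best. In any one-to-one representation its depth is at least $d(x,y)$.*

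**Proof**

Give length $1$ to the transitions of $y$, length $1+1/(4n)$ to the other transitions of $x$, and length $3/2$ to all remaining transitions. Then $n=L(y)<L(x)\le n+1/4$, while every other tour has length at least $n+1/2$. All triangle inequalities are strict. Ties occur only on finitely many hyperplanes in the space of instances, so an arbitrarily small perturbation removes them. Since $y$ is the only tour better than $x$, the last assertion follows from (3.1).

□

**Proposition 3.1** *The transition and placement representations both have exponent $1/(n-2)$.*

**Proof**

In either representation only $n-2$ steps offer a choice, so no depth exceeds $n-2$. It remains to find an isolated pair with $d(x,y)=n-2$.

For tours $x,y$, let $\sigma(r)$ be the $x$-predecessor of the $y$-successor of $r$. Suppose that $\sigma(r)\ne r$, and that a tour formed from transitions of $x$ and $y$ leaves $r$ as $y$ does. It must then leave $\sigma(r)$ as $y$ does, since otherwise it enters one city twice. Hence the pair is isolated if $\sigma$ has exactly one nontrivial cycle. Take $x=(0,1,\dots,n-1)$.

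For the transition representation, let $m=\lceil n/2\rceil$ and $y=(0,m,1,m+1,2,\dots)$. On $\{0,\dots,2m-2\}$ the map $\sigma$ adds $m-1$ modulo $2m-1$, which gives a single cycle. For even $n$, the remaining city is fixed. For each of the first $n-2$ cities $r$ of $y$, city $r+1$ is visited two steps later. So the arc $(r,r+1)$ is feasible and declined.

For the placement representation, let $y=(0,2,3,\dots,n-1,1)$. Here $\sigma$ is the cycle $0\mapsto1\mapsto n-1\mapsto0$. Each city $r=1,\dots,n-2$ finds place $r$ unoccupied and declines it.

□

We now turn to arbitrary representations. The first step shows that a small graph cannot keep many paths close to one another. Its proof is the polynomial argument of [1], applied to $d$.

**Lemma 3.3** *Let the construction graph have $M$ arcs. If $F\subseteq\bar W$ and $d(x,y)\le k$ for all $x,y\in F$, where $k$ is a positive integer, then $|F|\le(M+1)^k$.*

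**Proof**

Take a variable $z_e$ for every arc. For $y\in F$ define

$$g_y(z)=\prod_{j=1}^k\Big(j-\sum_{e\in R(y)}z_e\Big).$$

At the incidence vector of a path $x$, the inner sum equals $d(x,y)$. Thus $g_y$ is nonzero at $y$ and vanishes at all other members of $F$. The functions $g_y$ are therefore linearly independent on $\{0,1\}^M$. They lie in the span of the multilinear monomials of degree at most $k$, of which there are $\sum_{i\le k}\binom Mi\le(M+1)^k$.

□

The second step supplies a large family to which Lemma 3.3 can be applied.

**Lemma 3.4** *There is an absolute constant $c>0$ such that, for all large $n$, there are at least $2^{cn}$ tours on $n$ cities, every two of which form an isolated pair.*

**Proof**

We construct an intersecting code (see [5]) with a description of linear size, and translate it into tours. The code is a sparse random code as in [7], extended along the edges of an expanding graph in the spirit of [2].

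*The code.* Let $m$ be large and even, and let $\delta=1/90$. Choose an $(m/2)\times m$ matrix $H$ over $\mathbb F_2$ with independent columns, each the sum of four independent uniformly chosen unit vectors. A given set of $s$ columns sums to zero only if its $4s$ unit vectors can be matched in equal pairs. This has probability at most

$$(4s-1)!!\,(2/m)^{2s}\le(4s/m)^{2s}.$$

Moreover,

$$\sum_{1\le s\le\delta m}\binom ms\Big(\frac{4s}m\Big)^{2s}\le\sum_{1\le s\le\delta m}\Big(\frac{16\mathrm es}m\Big)^s<\sum_{s\ge1}2^{-s}=1.$$

So we can fix $H$ such that every nonzero solution of $Hu=0$ has more than $\delta m$ nonzero coordinates. There are at least $2^{m/2}$ solutions, and $H$ has at most $4m$ nonzero entries.

Next choose $m/\delta^2$ ordered pairs of coordinates independently and uniformly. Two given disjoint sets, each of size greater than $\delta m$, are joined by no pair with probability at most $(1-2\delta^2)^{m/\delta^2}\le\mathrm e^{-2m}$. Since $3^m\mathrm e^{-2m}<1$, we can fix the pairs so that every two such sets are joined. For each chosen pair $(i,j)$ with $i\ne j$, append to $u$ the coordinate $w_{ij}=u_i+u_j$.

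The extended solutions have the following property.

(S) *For any three distinct solutions $u,u',u''$, there is a coordinate in which $u$ and $u'$ agree and $u''$ differs from them.*

Indeed, suppose that none of the first $m$ coordinates has this property. On these coordinates, $u+u''$ and $u'+u''$ are then nonzero vectors of $\ker H$ with disjoint supports. Some chosen pair $(i,j)$ joins the two supports. For this pair, $w_{ij}+w''_{ij}=w'_{ij}+w''_{ij}=1$, which proves (S).

*The formula.* The linear equations above contain $O(m)$ occurrences of variables in total. By introducing partial sums, replace them by $O(m)$ equations with at most three variables each. The new variables are determined by the old ones. Write each equation as a conjunction of at most four clauses. Add a clause $v\vee\neg v$ for each variable $v$, and repeat literals so that all clauses have exactly three positions.

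The resulting formula has $O(m)$ clauses and variables $v_1,\dots,v_\nu$, with $\nu=O(m)$, and every literal occurs in it. It has at least $2^{m/2}$ satisfying assignments, and they have property (S).

*The tours.* We use the standard six-city clause gadget (see [11]). Take cities $h_1,\dots,h_\nu$, with $h_{\nu+1}=h_1$. For each clause take six cities $a_i,b_i$, with $i$ modulo 3, and allow the transitions

$$a_i\to b_i,\qquad a_i\to a_{i+1},\qquad b_{i+1}\to b_i.$$

Assign the pair $(a_i,b_i)$ to the literal in position $i$ of the clause. For each of the two literals of $v_j$, list its pairs in some order and allow the following *links*: from $h_j$ to the first $a$-city, from each $b$-city to the next $a$-city, and from the last $b$-city to $h_{j+1}$.

Call a tour *allowed* if it uses only allowed transitions. Every clause city has two allowed entrances and two allowed exits. So, in an allowed tour,

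$$\begin{aligned}\text{the link into }a_i\text{ is used}&\iff a_{i-1}\to a_i\text{ is not used}\\&\iff a_{i-1}\to b_{i-1}\text{ is used}\\&\iff b_i\to b_{i-1}\text{ is not used}\\&\iff\text{the link out of }b_i\text{ is used}.\end{aligned} \tag{3.6}$$

Hence the tour uses either all links of a literal or none. At $h_j$ it selects exactly one literal of $v_j$, which we declare true. By (3.6), this assignment determines the whole tour. It satisfies the formula, because the tour must enter the cities of each clause through a link.

Conversely, take a satisfying assignment. For each true position $i$ of a clause, let $i'\in\{i+1,i+2,i+3\}$ be the next true position in cyclic order, and use the route

$$a_i,\dots,a_{i'-1},b_{i'-1},\dots,b_i.$$

These routes partition the six cities. Together with the links of the true literals, they form one tour through $h_1,\dots,h_\nu$. Thus allowed tours correspond bijectively to satisfying assignments.

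Let $x,y$ be distinct allowed tours. Any tour formed from their transitions is allowed, and it leaves each $h_j$ as $x$ or $y$ does. Its assignment therefore agrees with those of $x$ and $y$ wherever these two agree. By (S), it is $x$ or $y$.

We have used at most $C_0m$ cities, for an absolute constant $C_0$. Take the largest even $m$ with $C_0m\le n$, and stretch $h_1$ into a directed path to obtain exactly $n$ cities.

□

**Theorem 3.1** *There is an absolute constant $c>0$ such that the following holds for all large $n$. Every one-to-one representation of the $n$-city TSP with $M$ arcs has a tie-free instance, satisfying the triangle inequality, of depth*

$$D\ge\frac{cn}{\log M}\ . \tag{3.7}$$

*On this instance, for both algorithms and every schedule, either the optimal tour is never generated with positive probability, or $\sum_t\varepsilon_t^D=\infty$ in every run. In particular, the exponent of the representation is at most $(\log M)/(cn)$.*

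**Proof**

Let $F$ be the family of Lemma 3.4, and choose $x,y\in F$ that maximize $d(x,y)$. By Lemma 3.3,

$$d(x,y)\ge\frac{\log|F|}{\log(M+1)}\ge\frac{\log|F|}{2\log M}\ .$$

Lemma 3.2 gives an instance of at least this depth. If $\sum\theta_t^D<\infty$, Lemma 3.1(b) gives the first alternative. Otherwise Lemma 3.1(a) gives the second. The last assertion follows from (3.5).

□

The instance does not depend on the schedule, so even a schedule tuned to it cannot escape the bound. For schedules that must serve all problem sizes, as those of [14] do, we obtain an exact answer.

**Corollary 3.1** *For each $n$, fix a one-to-one representation of the TSP with $2^{o(n)}$ arcs. A single schedule gives convergence for all $n$ and all tie-free instances if and only if $\theta_t\to0$ and $\sum_t\theta_t^k=\infty$ for every positive integer $k$.*

**Proof**

The depths are finite, and by (3.7) they are unbounded. Apply Lemma 3.1(b).

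□

For example, $1/\log t$ can be replaced here by $2^{-\sqrt{\log t}}$, but by no negative power of $t$.

**Remark 3.1** *The one-to-one assumption cannot simply be dropped. If two disjoint copies of a construction graph are placed behind a new start node, then $d(x,y)=1$ for paths in different copies. However, every optimal tour then has two paths. Since [14] identifies a solution with the arc matrix of its path, the uniqueness assumption made there fails for every instance.*

Proposition 3.1 might suggest that the factor $\log M$ in (3.7) is a weakness of the proof. We now show that it is not. The next lemma divides the $(n-1)!$ tours into only $2^{O(n)}$ classes, so that a non-optimal tour can always be improved by changing its class. It adapts the modular sums of [12, Appendix A] to the recursive splitting of a path used in [8].

**Lemma 3.5** *There are integers $A\le9^n$ and $B$, and a bijection $x\mapsto(\kappa(x),\lambda(x))$ from the tours onto $\{0,\dots,A-1\}\times\{0,\dots,B-1\}$, with the following property. In every instance, every non-optimal tour $x$ has a shorter tour $y$ with $\kappa(y)\ne\kappa(x)$.*

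**Proof**

Keep city 0 at place 0, and let $\{1,\dots,n-1\}$ be the interval of places at level 0. Split an interval $I$ of $s$ places into a left part of $\lfloor s/2\rfloor$ places, one middle place, and a right part. The nonempty left and right parts are intervals of the next level. An interval at level $j$ has at most $n/2^j$ places.

Given the set of cities occupying $I$, there are

$$K_I=s\binom{s-1}{\lfloor s/2\rfloor}\le3^s$$

ways to distribute them among the left part, the middle and the right part. Number these ways lexicographically from 0, and let $r_I(x)$ be the number used by $x$. Proceeding from level 0 downwards, we see that $x\mapsto(r_I(x))_I$ is a bijection onto $\prod_I\{0,\dots,K_I-1\}$.

At each level $j$ choose an interval $I_j$ with the largest $K_I$. Replace the coordinate $r_{I_j}$ by

$$\kappa_j(x)=\sum_{I\text{ at level }j}r_I(x)\ \bmod K_{I_j}. \tag{3.8}$$

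The map remains a bijection onto the same product. Encode the coordinates $\kappa_j$ as one mixed-radix integer $\kappa$, and the other coordinates as $\lambda$. Then $A=\prod_jK_{I_j}\le3^{n+n/2+\cdots}=9^n$.

Let $x$ be non-optimal. Call an interval *improvable* if reordering its cities can shorten $x$. The interval at level 0 is improvable. Choose an improvable interval $I$ at the largest possible level $j$, and let $y$ be a shorter tour obtained by reordering within $I$.

Suppose that $r_I(y)=r_I(x)$. Then $y$ arises by reordering the left and right parts of $I$ separately. No transition touches both parts, so the two changes of length add. One of the parts is therefore improvable, contrary to the choice of $I$.

Thus $0<|r_I(y)-r_I(x)|<K_{I_j}$. The other terms in (3.8) are unchanged, so $\kappa_j(y)\ne\kappa_j(x)$.

□

**Theorem 3.2** *There is an absolute constant $C$ such that, for all large $n$ and all $M$ with $n^2\le M\le2^n$, the $n$-city TSP has a one-to-one representation with at most $M$ arcs in which every tie-free instance has depth at most $Cn/\log M$. With the schedule*

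$$\theta_t=(t+1)^{-\beta},\qquad\beta=\frac{\log M}{Cn},$$

*both algorithms converge on every tie-free instance, and $\varepsilon_t=O(t^{-\beta})$ with probability one.*

**Proof**

We arrange that paths of different classes have few common nodes. By Bertrand's postulate, there is a prime $q$ with $M^{1/10}/2\le q\le M^{1/10}$. For large $n$ we have $q\ge M^{1/12}\ge n^{1/6}$. Put

$$k=\lceil n\log_q9\rceil,\qquad\ell=6n,\qquad h=k+\lceil\ell/\log q\rceil+1.$$

Then $q^k\ge A$, $q^\ell\ge n^n\ge B$ and $k\le6n$.

Choose a uniformly random matrix $G\in\mathbb F_q^{\ell\times k}$, as in the Gilbert–Varshamov argument. For fixed $z\ne0$, the vector $Gz$ is uniform, so it has at least $h$ zero coordinates with probability at most $2^\ell q^{-h}$. Since $q^k2^\ell q^{-h}\le1/q$, we can fix $G$ such that

$$Gz\text{ has fewer than }h\text{ zero coordinates for every }z\ne0. \tag{3.9}$$

The construction graph consists of a start node, then $k$ layers that are copies of $\mathbb F_q$, and then $\ell$ layers that are copies of $\mathbb F_q^2$. Every node outside the last layer has arcs to all nodes of the next layer. For large $n$ the number of arcs is at most

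$$(k+\ell)q^4\le12nM^{2/5}\le12M^{9/10}\le M.$$

For a tour $x$, let $u\in\mathbb F_q^k$ and $v\in\mathbb F_q^\ell$ be the vectors of base-$q$ digits of $\kappa(x)$ and $\lambda(x)$. Represent $x$ by the path from the start node through

$$u_1,\ \dots,\ u_k,\ \big((Gu)_1,v_1\big),\ \dots,\ \big((Gu)_\ell,v_\ell\big).$$

Let $\bar W$ be the set of these paths. This representation is one-to-one and does not depend on the distances.

Now let $x$ be non-optimal, and take the shorter tour $y$ given by Lemma 3.5. The two tours have different vectors $u$. By (3.9), their paths share at most $1+k+(h-1)$ nodes. Each arc counted by $d(x,y)$ leaves a common node, and different arcs of $x$ leave different nodes. Hence

$$d(x,y)\le k+h=O(1+n/\log q)=O(n/\log M).$$

This bounds the depth. The remaining assertions follow from Lemma 3.1.

□

**Remark 3.2** *Given $G$, feasibility in this representation can be tested in time polynomial in $n$. A partial path can be completed exactly when its digits, padded with zeros, give $\kappa<A$ and $\lambda<B$, and its entries agree with $Gu$. The bijection of Lemma 3.5 and its inverse are also computable in polynomial time.*

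Theorems 3.1 and 3.2 together give the result announced in the introduction.

**Corollary 3.2** *For large $n$ and $n^2\le M\le2^n$, the largest exponent of a one-to-one representation of the $n$-city TSP with at most $M$ arcs is $\Theta((\log M)/n)$, with absolute constants.*

**Remark 3.3** *An isolated pair is an edge of the asymmetric travelling salesman polytope. Conversely, the ends of any edge can be made the two best tours of an instance, so they lie in different classes of Lemma 3.5. Thus the graph of this polytope has clique number and chromatic number $2^{\Theta(n)}$. The usual replacement of each city by an undirected path of three cities carries the lower bound $2^{\Omega(n)}$ over to the symmetric polytope.*

## 4 Conclusion

For the TSP without ties, we have determined, up to a constant factor in the exponent, the best convergence rate that Margolin's two algorithms can obtain from a deterministic schedule and a one-to-one representation with $n^2\le M\le2^n$ arcs. The usual representations have exponent $1/(n-2)$. The best ones of polynomial size have exponent $\Theta((\log n)/n)$, and a constant exponent requires exponential size.

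These statements concern $t\to\infty$. The constants in $O(t^{-\beta})$ depend on the instance and on the run, so Theorem 3.2 is not a running time guarantee. The lower bound applies under the uniqueness assumption of [14], since tie-free instances satisfy it. The matching upper bound uses the stronger assumption that there are no ties at all. A small perturbation of the distances ensures this without changing a unique optimum, but we do not know whether the same rate can be attained when tied tours are averaged as in [14].

## References

[1] Alon, N. (1997), "Neighborly families of boxes and bipartite coverings", in: *The Mathematics of Paul Erdős II*, Springer, 27–31.

[2] Alon, N., Bruck, J., Naor, J., Naor, M. and R.M. Roth (1992), "Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs", *IEEE Transactions on Information Theory* **38**, 509–516.

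[3] Bondarenko, V.A. (1983), "Nonpolynomial lower bounds for the complexity of the traveling salesman problem in a class of algorithms", *Automation and Remote Control* **44**, 1137–1142.

[4] Bondarenko, V.A. and A.V. Nikolaev (2017), "On the skeleton of the pyramidal tours polytope", arXiv:1710.06286.

[5] Cohen, G. and A. Lempel (1985), "Linear intersecting codes", *Discrete Mathematics* **56**, 35–43.

[6] Costa, A., Jones, O.D. and D. Kroese (2007), "Convergence properties of the cross-entropy method for discrete optimization", *Operations Research Letters* **35**, 573–580.

[7] Gallager, R.G. (1962), "Low-density parity-check codes", *IRE Transactions on Information Theory* **8**, 21–28.

[8] Gurevich, Y. and S. Shelah (1987), "Expected computation time for Hamiltonian path problem", *SIAM Journal on Computing* **16**, 486–502.

[9] Gutjahr, W.J. (2002), "ACO algorithms with guaranteed convergence to the optimal solution", *Information Processing Letters* **82**, 145–153.

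[10] Hajek, B. (1988), "Cooling schedules for optimal annealing", *Mathematics of Operations Research* **13**, 311–329.

[11] Hopcroft, J.E. and J.D. Ullman (1979), *Introduction to Automata Theory, Languages, and Computation*, Addison-Wesley.

[12] Kane, D., Lovett, S. and S. Rao (2017), "The independence number of the Birkhoff polytope graph, and applications to maximally recoverable codes", arXiv:1702.05773.

[13] Manthey, B., van Rhijn, J., Safari, A. and T. Vredeveld (2025), "Convergence and running time of time-dependent ant colony algorithms", arXiv:2501.10810.

[14] Margolin, L. (2005), "On the convergence of the cross-entropy method", *Annals of Operations Research* **134**, 201–214.

[15] Papadimitriou, C.H. and K. Steiglitz (1982), *Combinatorial Optimization: Algorithms and Complexity*, Prentice-Hall.

[16] Rubinstein, R.Y. (1999), "The cross-entropy method for combinatorial and continuous optimization", *Methodology and Computing in Applied Probability* **1**, 127–190.

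[17] Wu, Z. and M. Kolonko (2014), "Asymptotic properties of a generalized cross-entropy optimization algorithm", *IEEE Transactions on Evolutionary Computation* **18**, 658–673.

[18] Wu, Z., Möhring, R. and J. Lai (2016), "Stochastic runtime analysis of a cross entropy algorithm for traveling salesman problems", arXiv:1612.06962.
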